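# Angle Rigidity Beyond the Plane: A Dimension Threshold for Laman Graphs and a Sharp Edge Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far two facts of planar angle rigidity theory extend to higher dimensions, when all angles between edges with a common vertex are constrained. In the plane, Laman graphs are generically infinitesimally angle rigid, and their $2n-3$ edges are the fewest possible. We prove that every Laman graph remains generically infinitesimally angle rigid in $\mathbb R^3$ and $\mathbb R^4$. In every dimension $d\ge5$ this fails, even for triangulated Laman graphs. Moreover, for $d\ge4$ and $n\ge 3d-6$, we show that the least number of edges of an infinitesimally angle rigid framework on $n$ vertices in $\mathbb R^d$ is exactly $\lceil(3n+d-7)/2\rceil$. This number is attained by explicit frameworks whose shapes are uniquely determined by their angles.

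## 1 Introduction

A shape determination problem asks whether local constraints on a graph embedded in a space fix its geometric shape. Two questions arise for each type of constraint: which graphs suffice, and how few edges can such a graph have?

For distance constraints in the plane, both questions are answered by Laman graphs, which have $2n-3$ edges [2]. In higher dimensions these graphs are too sparse.

For bearing constraints the situation is the opposite. The planar theory is again governed by Laman graphs [3], but the authors of [4] showed that these graphs are generically bearing rigid in every dimension. The least number of edges in $\mathbb R^d$ is $\lceil (dn-d-1)/(d-1)\rceil$, see [5].

Angle constraints need neither ranges nor a common coordinate frame. In [1], Jing, Zhang, Lee and Wang proved that infinitesimal angle rigidity and infinitesimal bearing rigidity are equivalent in the plane. They deduced that the least number of edges is $2n-3$, and left higher dimensions open. Laman graphs were recently shown to characterize generic global angle rigidity in the plane as well [7].

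Less is known outside the plane. In [6], certain *planar* configurations were shown to remain determined by their angles inside a larger space. Constructions in $\mathbb R^3$ were given in [8], and [9] relates angle rigidity in dimensions two and three to rigidity under body-frame bearings. To our knowledge, the literature gives neither the range of dimensions in which all Laman graphs are angle rigid, nor the least number of edges for $d\ge4$.

This paper contains three results.

(i). Every Laman graph is generically infinitesimally angle rigid in $\mathbb R^3$ and $\mathbb R^4$; see Theorem 1.

(ii). Dimension four is the limit. For each $d\ge5$, a triangle strip has a space of nontrivial infinitesimal motions whose dimension grows linearly in $n$; see Theorem 2.

(iii). For $d\ge4$ and $n\ge3d-6$, the count $2n-3$ is replaced by exactly $\lceil(3n+d-7)/2\rceil$; see Theorems 3 and 4. Thus angles need asymptotically $3/2$ edges per vertex in all these dimensions, while bearings need only $d/(d-1)$.

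The proof of (i) uses several known ideas: Whiteley's rank count from scene analysis [10], partition formulas of the type used by Lovász and Yemini [11], differentiation at a point of maximal rank as in [12], and Rado's theorem [13]. The additional step is to make certain rigid subframeworks coplanar, prove rigidity in that position, and then lift them out of their planes.

Section 2 gives the preliminaries. Section 3 treats Laman graphs, Section 4 treats the number of edges, and Section 5 concludes. The two longer proofs are in the appendices.

*Notations:* $\mathcal G=(\mathcal V,\mathcal E)$ is a simple undirected graph with $n\ge3$ vertices and $m$ edges. Vertex $i$ has neighbor set $\mathcal N_i$ and degree $k_i$. For $Q\subseteq\mathcal V$, the set $\mathcal N[Q]$ consists of $Q$ and its neighbors. For a graph $\mathcal H$, let $\delta(\mathcal H)=2|\mathcal V(\mathcal H)|-|\mathcal E(\mathcal H)|$. The matrix $J$ is the planar rotation by $\pi/2$, and $a_+=\max\{a,0\}$.

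## 2 Preliminaries of angle rigidity theory

A framework $(\mathcal G,p)$ assigns a point $p_i\in\mathbb R^d$ to each vertex, with adjacent points distinct. It is *generic* if its coordinates are algebraically independent. Let $g_{ij}=(p_j-p_i)/\|p_j-p_i\|$. The angle rigidity function $f_{\mathcal G}(p)$ lists $g_{ij}^Tg_{ik}$ for all $i$ and all distinct $j,k\in\mathcal N_i$. Its Jacobian is $R_{\mathcal G}(p)$.

An *infinitesimal angle motion* is a vector $v\in\operatorname{null}R_{\mathcal G}(p)$. It is *trivial* if it is an infinitesimal similarity, that is, $v_i=(\Omega+\lambda I)p_i+\xi$ with $\Omega$ skew-symmetric. A framework is *infinitesimally angle rigid* if all its infinitesimal angle motions are trivial. For $n\ge d+1$, this means that $p$ affinely spans $\mathbb R^d$ and
$$\operatorname{rank}R_{\mathcal G}(p)=dn-\tbinom{d+1}{2}-1. \tag{1}$$
If (1) holds at one configuration, it holds at all generic ones.

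A *Laman graph* satisfies $\delta(\mathcal G)=3$, and $\delta(\mathcal H)\ge3$ for every subgraph with at least two vertices. A subgraph with $\delta(\mathcal H)=3$ is *tight*, and is itself a Laman graph. Tight graphs with at least three vertices are 2-connected. Hence, in those with at least four vertices, no two vertices of degree two are adjacent.

**Lemma 1** ([2,3]). *Let $(\mathcal G,x)$ be a generic Laman framework in $\mathbb R^2$. Then it is infinitesimally bearing rigid: if $v_j-v_i$ is parallel to $x_j-x_i$ on every edge, then $v_i=\lambda x_i+\xi$ for some $\lambda$ and $\xi$.*

We describe motions by the linear system
$$v_j-v_i-(\Omega_i+\lambda_{ij}I)(p_j-p_i)=0,\qquad i\in\mathcal V,\ j\in\mathcal N_i. \tag{2}$$
Its unknowns are the velocities $v_i$, skew-symmetric matrices $\Omega_i$, and scalars $\lambda_{ij}=\lambda_{ji}$.

**Lemma 2.** *Suppose that at each vertex the edge vectors are linearly independent or span $\mathbb R^d$. Then $v$ is an infinitesimal angle motion if and only if it extends to a solution of (2).*

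**Proof.** System (2) says that $\dot g_{ij}=\Omega_ig_{ij}$, and this preserves angles. Conversely, suppose $\dot g_{ij}^Tg_{ik}+g_{ij}^T\dot g_{ik}=0$ for all $j,k\in\mathcal N_i$. On a maximal independent set of edges at $i$, the map $g_{ij}\mapsto\dot g_{ij}$ extends to a skew-symmetric matrix $\Omega_i$. For any further edge, $\dot g_{ik}-\Omega_ig_{ik}$ is orthogonal to a basis of $\mathbb R^d$, so it vanishes. ∎

## 3 Laman graphs in higher dimensional spaces

**Theorem 1.** *Every generic Laman framework in $\mathbb R^3$ or $\mathbb R^4$ is infinitesimally angle rigid.*

**Proof.** See Appendix A. ∎

**Remark 1.** By [1, Theorem 3] and [2,3], the graph of any infinitesimally angle rigid framework in the plane has a spanning Laman subgraph. Thus Theorem 1 applies to all such graphs. It also shows that the square of a Laman graph is generically distance rigid in $\mathbb R^4$, since the edge lengths of the square determine all the angles.

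The next theorem shows that the dimension cannot be raised. Let $\mathcal L_n$ be the triangle strip, in which $i$ and $j$ are adjacent when $1\le|i-j|\le2$. It is a triangulated Laman graph in the sense of [1].

**Theorem 2.** *Let $d\ge5$ and $n\ge d+1$, and let $p$ affinely span $\mathbb R^d$. Modulo trivial motions, the infinitesimal angle motions of $(\mathcal L_n,p)$ form a space of dimension at least $(d-4)(n-d-1)+\binom{d-3}{2}>0$.*

**Proof.** The function $f_{\mathcal L_n}$ depends only on the $4n-10$ squared distances with $1\le|i-j|\le4$, and is homogeneous of degree zero in them. Hence $\operatorname{rank}R_{\mathcal L_n}\le4n-11$. Subtracting this from the right side of (1) gives the claim. ∎

**Remark 2.** In $\mathbb R^4$, Theorem 1 cannot be strengthened to uniqueness of the shape. For a generic $(\mathcal L_n,p)$ with $n\ge6$, reflect $p_1$ in the hyperplane through $p_2,\dots,p_5$. All the above distances are preserved, but $\|p_1-p_6\|$ changes.

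## 4 The minimal number of edges

**Theorem 3.** *Let $d\ge4$ and $n\ge3d-6$. Every infinitesimally angle rigid framework with $n$ vertices in $\mathbb R^d$ has at least $\lceil(3n+d-7)/2\rceil$ edges.*

**Proof.** See Appendix B. ∎

The bound is attained even when a unique shape is also required.

**Theorem 4.** *Let $d\ge4$ and $n\ge d+1$. There is an infinitesimally angle rigid framework $(\mathcal G,p)$ in $\mathbb R^d$ with $n$ vertices and $\lceil(3n+d-7)/2\rceil$ edges, such that every $q$ in $\mathbb R^d$ with $f_{\mathcal G}(q)=f_{\mathcal G}(p)$ is similar to $p$.*

**Proof.** Let $e_1,\dots,e_d$ be the standard basis. Put two vertices $u,u'$ at $-e_d,e_d$, and join both to vertices $1,\dots,d-1$ placed at $e_1,\dots,e_{d-1}$. We call this framework the base.

Join $u$ to $u'$ by $\lfloor(n-d-1)/2\rfloor$ new paths of length three. If $n-d-1$ is odd, add one new path of length two. This gives the stated numbers of vertices and edges. Place each path so that its edge directions are linearly independent and sufficiently close to $e_d$.

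*Infinitesimal rigidity.* Subtract a scaling so that $\|p_u-p_{u'}\|$ is stationary. Let $\alpha_i,\beta_i$ be the relative rates of change of the lengths of $ui$ and $u'i$. The right angle at $i$ gives $\alpha_i+\beta_i=0$. Computing $\|p_i-p_j\|$ from the angles $\pi/3$ at $u$ and at $u'$ gives $\alpha_i+\alpha_j=\beta_i+\beta_j$. Therefore $\alpha_i+\alpha_j=0$ for all $i\ne j$. Since $d-1\ge3$, all these rates vanish.

All distances in the base are now stationary, so we may assume that $v=0$ on the base. The matrices $\Omega_u,\Omega_{u'}$ of Lemma 2 annihilate $d-1$ independent vectors and hence vanish. Thus the first and last directions of every path are stationary, which fixes a path of length two.

On a path of length three with directions $g_1,g_2,g_3$, the vector $\dot g_2$ lies in their span and is orthogonal to each of them. So $\dot g_2=0$, and linear independence makes the three lengths stationary.

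*Uniqueness.* In $q$, let $\pi/4+\psi_i$ be the angle at $u$ of the right triangle $uiu'$, so that $|\psi_i|<\pi/4$. Equating the two expressions for $\|q_i-q_j\|^2$ gives
$$\sin(\psi_i+\psi_j)\,\big(2\cos(\psi_i-\psi_j)-1\big)=0 .$$
Hence $\psi_i$ and $\psi_j$ are both zero or have strictly opposite signs. With at least three indices, all $\psi_i$ vanish. After a similarity we may assume $q=p$ on the base.

The edge directions at $u$ in $q$ are those in $p$, possibly all reflected in $\operatorname{span}\{e_i+e_d:i<d\}$. This reflection moves $e_d$. Each new path turns through small prescribed angles and has total displacement $2e_d$, so its first direction must be close to $e_d$. This excludes the reflection, and the same holds at $u'$. A path of length two is therefore fixed.

For a path of length three, the two interior angles determine the component of $g_2$ in $\operatorname{span}\{g_1,g_3\}$. Its orthogonal component has known norm and is a positive multiple of the orthogonal component of $e_d$. Thus $g_2$ is determined, and so are the three lengths. ∎

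## 5 Conclusion

We have shown that all Laman graphs are generically infinitesimally angle rigid up to dimension four, and that this fails in every higher dimension. We have also found the least number of edges for $d\ge4$ and $n\ge3d-6$. The construction in Theorem 4 works for all $n\ge d+1$, but we have not proved it optimal when $n<3d-6$. A combinatorial characterization of all generically angle rigid graphs in $\mathbb R^4$ is also left open.

## Appendix A: Proof of Theorem 1

We begin with two rank formulas and three lemmas on Laman graphs.

### A.1 Rank formulas

Suppose a polynomial matrix $A(s)$ has maximal rank at $s_0$. If $\sigma^TA(s_0)=0$ and $A(s_0)k=0$, then every directional derivative satisfies
$$\sigma^T\,\partial A(s_0)\,k=0. \tag{3}$$
To see this, extend $k$ to a smooth null vector and differentiate.

Fix a generic $x:\mathcal V\to\mathbb R^2$. A function $h$ is *affine on* $X\subseteq\mathcal V$ if $h_i=\phi(x_i)$ on $X$ for some affine map $\phi$. For $|X|\ge3$, let $D(X)$ be the space of linear functionals on $\mathbb R^{\mathcal V}$ that are supported on $X$ and vanish on affine functions. Its dimension is $|X|-3$. The next lemma is a form of Whiteley's count [10].

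**Lemma 3.** *Any sets $X_1,\dots,X_k$ of size at least three can be grouped into classes, with unions $Y_\alpha$, so that $\dim\sum_jD(X_j)=\sum_\alpha(|Y_\alpha|-3)$.*

**Proof.** Consider the functions $h$ that are affine on every $X_j$. Put two sets in the same class if their affine maps agree for all such $h$. Then $\sum D(X_j)=\sum D(Y_\alpha)$, and we show that the latter sum is direct.

A relation $\sum\sigma_\alpha=0$ with $\sigma_\alpha\in D(Y_\alpha)$ is a row dependency of the system $h_i=\phi_\alpha(x_i)$, $i\in Y_\alpha$. Choose a solution with all $\phi_\alpha$ distinct, and let $\mu_\alpha$ be the slope of $\phi_\alpha$ in a generic direction. By (3), $\sum\mu_\alpha\sigma_\alpha=0$. Iterating gives $\sum\mu_\alpha^l\sigma_\alpha=0$ for all $l$, so the $\sigma_\alpha$ sum to zero on each level set of $\mu$.

Within a level set, the maps $\phi_\alpha$ differ by nonzero constants. The corresponding $Y_\alpha$ are therefore disjoint, and every $\sigma_\alpha$ vanishes. ∎

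**Lemma 4.** *Let $K$ be a finite-dimensional real vector space, and let $D_1,\dots,D_k$ be subspaces of $K^*$. For generic $y\in K^2$, consider the system*
$$\sigma(h)=t_jJ\sigma(y)\qquad(\sigma\in D_j,\ 1\le j\le k)$$
*in $h\in K^2$ and $t\in\mathbb R^k$. For some partition of $\{1,\dots,k\}$ into parts $P$, its solution space has dimension*
$$2\dim K-\sum_{P}(2\dim D_P-1),\qquad D_P=\sum_{j\in P}D_j.$$

**Proof.** Put $j$ and $j'$ in the same part if $t_j=t_{j'}$ in every solution. The system for the spaces $D_P$, with one unknown $t_P$ per part, has the same solutions. It suffices to show that its rows, written in bases of the $D_P$, are independent.

A row dependency consists of functionals $\sigma_P\in D_P^2$ on $K^2$ with $\sum\sigma_P=0$ and $\sigma_P(Jy)=0$. Choose a solution with all $t_P$ distinct. Applying (3) in the variable $y$ gives $\sum t_P\sigma_P=0$, so $(t_P\sigma_P)$ is again a dependency. Iterating gives $\sigma_P=0$ for all $P$. ∎

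### A.2 Counting in Laman graphs

Let $\mathcal G$ be a Laman graph with $n\ge4$. Let $\mathcal V_3$ be the set of vertices of degree at least three, and let $n_2=n-|\mathcal V_3|$.

For nonempty $Q\subseteq\mathcal V_3$, let $\mathcal G[Q]$ be the induced subgraph. Let $\mathcal G\langle Q\rangle$ be the subgraph formed by all edges with an end in $Q$, and let $\partial Q=\mathcal N[Q]\setminus Q$. Define
$$w(Q)=\sum_{i\in Q}(k_i-2),\qquad \eta(Q)=\delta(\mathcal G[Q])+\delta(\mathcal G\langle Q\rangle)-7 .$$
Then $w(\mathcal V_3)=2n-6$ and $2|\mathcal N[Q]|-7=w(Q)+\eta(Q)$. For a single vertex, $\eta(\{i\})=k_i-3\ge0$. Otherwise $\eta(Q)\ge-1$, with equality exactly when both subgraphs are tight.

By Lemma 3, the members of any family $P$ of disjoint nonempty subsets of $\mathcal V_3$ can be merged into sets $Q$ such that
$$2\dim\sum_{B\in P}D(\mathcal N[B])=w(P)+\sum_Q\big(\eta(Q)+1\big), \tag{4}$$
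where $w(P)=\sum_{B\in P}w(B)$.

Relate two vertices if both have degree at least three in some tight subgraph other than $\mathcal G$. The classes of the equivalence relation this generates on $\mathcal V_3$ are called *blocks*. For a block $B$, the graph $\mathcal G\langle B\rangle$ is connected, because every edge of such a tight subgraph has an end of degree at least three in it. A *core* is a block $C\ne\mathcal V_3$ with $\eta(C)=-1$.

**Lemma 5.** *(i) A union of blocks $Q\ne\mathcal V_3$ with $\eta(Q)=-1$ is a core, and each vertex of $\partial Q$ has exactly two neighbors in $Q$.*

*(ii) No edge joins two different cores.*

*(iii) If $C$ is a core and $z\in\partial C$ has degree three, then $\{z\}$ is a block.*

**Proof.** (i) Both subgraphs are tight, so $2|\partial Q|$ edges leave $Q$. The Laman count allows at most two at each vertex of $\partial Q$, so there are exactly two. If $\mathcal G\langle Q\rangle=\mathcal G$, then $Q=\mathcal V_3$. Hence $\mathcal G\langle Q\rangle$ is a proper tight subgraph, and $Q$ is a single block.

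For (ii) and (iii) we use the identity
$$\delta(\mathcal H\cup\mathcal H')+\delta(\mathcal H\cap\mathcal H')=\delta(\mathcal H)+\delta(\mathcal H'). \tag{5}$$
It shows that two tight subgraphs sharing at least two vertices have a tight intersection. Note also that a tight graph with at least three vertices and maximum degree two is a triangle.

(ii) Suppose an edge joins cores $C$ and $C'$. By (i), $\mathcal G\langle C\rangle\cap\mathcal G\langle C'\rangle$ has at least three vertices and maximum degree two, so it is a triangle. But all its edges run between $C$ and $C'$, a contradiction.

(iii) Suppose $z$ has degree three in a proper tight subgraph $\mathcal H$. Since $z\notin C$, every vertex of $C$ has degree at most two in $\mathcal H$. So $\mathcal H\cap\mathcal G\langle C\rangle$ is the triangle formed by $z$ and its two neighbors in $C$. Deleting those two neighbors from $\mathcal H$ leaves a graph with at least two vertices and $\delta=2$, a contradiction. ∎

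A vertex of $\partial C$ is a *port* of the core $C$ if it has degree three, and a *joint* if it has degree at least four. A port belongs to only one core. Its third edge lies in no $\mathcal G\langle C'\rangle$ with $C'$ a core.

Take all cores with at most one joint, and omit one of them if there are any. Call the remaining family $\mathcal F$. These are the cores that will be made coplanar.

**Lemma 6.** *Let $\mathcal Q$ be a family of unions of blocks. Suppose each member contains a block outside $\mathcal F$, and each block outside $\mathcal F$ lies in exactly one member. Then $\sum_{Q\in\mathcal Q}\eta(Q)\ge-1$.*

**Proof.** If $\mathcal V_3\in\mathcal Q$, it is the only member and we are done. Otherwise, by Lemma 5(i), the negative terms come from the set $\mathcal C$ of members that are cores, and each equals $-1$.

Let $Q\in\mathcal Q\setminus\mathcal C$ have $|Q|\ge2$ and meet $\partial C$ for exactly $\beta\ge1$ cores $C\in\mathcal C$. Add these graphs $\mathcal G\langle C\rangle$ to $\mathcal G\langle Q\rangle$ one at a time, obtaining $\mathcal H$. At each step, the intersection has $2|Q\cap\partial C|$ edges and at least $|Q\cap\partial C|+2$ vertices. By (5), each step lowers $\delta$ by at least one. Therefore
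$$\eta(Q)\ge\delta(\mathcal H)+\beta-4 .$$

If $\mathcal H$ is tight, then $\mathcal H=\mathcal G$, since otherwise a vertex of $Q\cap\partial C$ would belong to the block $C$. In that case every core of $\mathcal C$ was added, because its internal edges lie in $\mathcal H$. The sum is then at least $(\beta-1)-\beta=-1$.

We may thus assume $\eta(Q)\ge\beta$ for all such $Q$. Let each of them transfer $1$ to each of its $\beta$ cores. Let each singleton member $\{i\}$ with $k_i\ge4$ transfer $1/2$ to each core of which $i$ is a joint. This costs at most $k_i/4\le k_i-3=\eta(\{i\})$.

By Lemma 5(ii), every joint lies in a member of $\mathcal Q\setminus\mathcal C$. So each core of $\mathcal C$ with at least two joints receives at least $1$. The only other possible member of $\mathcal C$ is the omitted core, and the claim follows. ∎

**Lemma 7.** *Let $\varnothing\ne\mathcal B\subseteq\mathcal F$. Let $F$ be the set of third edges at the ports of the cores in $\mathcal B$, and let $\mathcal G-F$ have $c$ components. Then $|F|-c+1\ge|\mathcal B|$.*

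**Proof.** In $\mathcal G-F$, each $\mathcal G\langle C\rangle$ with $C\in\mathcal B$ meets the remaining edges at most at its joint. Delete all its vertices but one, keeping the joint if there is one. This lowers $\delta$ by one and does not change the number of components.

After doing this for all of $\mathcal B$, every component has $\delta\ge2$, and the component containing the omitted core has $\delta\ge3$. Hence $3+|F|-|\mathcal B|\ge2c+1$, which implies the claim. ∎

### A.3 Proof of the theorem

The case $n=3$ is a triangle and is immediate. Let $n\ge4$.

For $d=3$, consider (2) at $p=(x,0)$. Its planar part has a 4-dimensional solution space, by connectedness and Lemma 1. Its normal part says that the normal velocity is affine on every $\mathcal N[\{i\}]$. By (4), this imposes at least $w(\mathcal V_3)/2=n-3$ independent conditions. So the solution space has dimension at most $7$ at this configuration, and hence at generic ones. Lemma 2 completes this case.

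For $d=4$, we use induction on $n$. At a generic $p$, a solution of (2) has trivial velocities on every proper tight subgraph. A skew-symmetric $4\times4$ matrix is determined by its values on three independent vectors, so $\Omega_i$ is constant on each block.

Let $A(p)$ be the matrix of (2) with a single unknown $\Omega_B$ for each block $B$. Its null space contains the $11$ similarities. It also contains one rotation $\Omega_i$ at each vertex of degree two, fixing both edges there. Since nullity is smallest at generic points, it suffices to find one $p$ with
$$\dim\operatorname{null}A(p)\le11+n_2. \tag{6}$$

**Step 1. The normal equations.** Let $K$ be the space of real functions that are affine on $\mathcal N[C]$ for all $C\in\mathcal F$. For a core, $2\dim D(\mathcal N[C])=w(C)$. Together with (4), this gives $2\dim K=2n-w(\mathcal F)$.

Choose a generic $y\in K^2$, and consider the following system in $h\in K^2$ and scalars $t_B$:
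$$h-t_BJy\ \text{ is affine on }\mathcal N[B]\qquad\text{for each block }B\notin\mathcal F. \tag{7}$$
Apply Lemma 4 to the restrictions of the spaces $D(\mathcal N[B])$ to $K$. For each resulting part $P$, apply (4) to $P\cup\mathcal F$, and discard the nonnegative terms whose $Q$ contains no block of $P$. At least one term remains, so
$$2\dim D_P-1\ge w(P)+\sum_{Q\text{ retained}}\eta(Q).$$
The retained sets, taken over all $P$, satisfy the hypothesis of Lemma 6. The solution space of (7) therefore has dimension at most
$$2n-w(\mathcal F)-\big(2n-6-w(\mathcal F)\big)+1=7 .$$

Seven independent solutions have $t$ constant: six with $h$ affine and $t=0$, and one with $h=Jy$ and $t=1$. Hence $t$ is constant in every solution.

It follows that $y$ is not affine on $\mathcal N[\{z\}]$ for any port $z$ of a core in $\mathcal F$. Otherwise, by Lemma 5(iii), $t_{\{z\}}$ could be varied independently of the value on the omitted core.

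**Step 2. A nearly planar configuration.** Put $p_i=(x_i,\epsilon y_i)$ with $\epsilon>0$. For $C\in\mathcal F$, the points of $\mathcal N[C]$ lie in a plane $\Pi_C$. By Step 1, the third edge at each port of $C$ leaves this plane.

Let $\rho_C\ne0$ be a skew-symmetric matrix annihilating the directions of $\Pi_C$. Setting $\Omega_C=\rho_C$ and all other unknowns to zero gives a further null vector $k_C$ of $A(p)$. Thus the nullity is at least
$$N=11+n_2+|\mathcal F|.$$

A *defect* at a port $z$ of $C\in\mathcal F$ is an infinitesimal isometry $S_z$, with linear part $W_z$. Imposing it means replacing $(v_z,\Omega_z)$ by $(v_z-S_z(p_z),\Omega_z-W_z)$ in the equations of the two edges from $z$ to $C$. A tuple of defects is *attainable* if the modified system has a solution. Let $\mathcal Y$ be the space of all tuples modulo the attainable ones. Let $R_z$ be the defect with $R_z(p_z)=0$ and linear part $\operatorname{diag}(J,0)$.

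Given $\mathcal B\subseteq\mathcal F$, define $F$ and $c$ as in Lemma 7. Form a set $Z$ by choosing, for each edge of $F$, one end that is a port of a core in $\mathcal B$. Impose the defects $\vartheta_zR_z$ for $z\in Z$, with the $\vartheta_z$ as additional unknowns. Substitute
$$v_i=(\xi_i,h_i),\qquad \Omega_i=\begin{pmatrix}\theta_iJ&-M_i^T\\ M_i&\epsilon^{-1}t_iJ\end{pmatrix}.$$
The system becomes polynomial in $\epsilon$. At $\epsilon=0$ it reads
$$\xi_j-\xi_i=(\theta_iJ+\lambda_{ij}I)(x_j-x_i), \tag{8}$$
$$h_j-h_i=M_i(x_j-x_i)+t_iJ(y_j-y_i), \tag{9}$$
where $\theta_z-\vartheta_z$ replaces $\theta_z$ on the two edges from $z\in Z$ to its core.

In (8), edges with a common vertex rotate at the same rate, except that the third edge at $z\in Z$ is detached from the other two. This detachment leaves $c$ components. Hence $c$ numbers determine all $\theta_i$ and $\vartheta_z$. By Lemma 1, the solution space of (8) has dimension at most $c+3$.

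Equation (9) implies $h\in K^2$ and (7), since each $\mathcal G\langle B\rangle$ is connected. The remaining scalars $t$ number $n_2+|\mathcal F|$, and $h$ and $t$ determine all $M_i$. So the solution space of (9) has dimension at most $7+n_2+|\mathcal F|$.

The total is at most $N+c-1$. We fix $\epsilon>0$ small enough that this bound holds for every $\mathcal B$. Taking $\mathcal B=\varnothing$ shows that $A(p)$ has nullity exactly $N$. For nonempty $\mathcal B$, the attainable vectors $\vartheta$ therefore form a space of dimension at most $c-1$. By Lemma 7, in $\mathcal Y$ we have
$$\dim\operatorname{span}\{[R_z]:z\in Z\}\ge|F|-c+1\ge|\mathcal B|. \tag{10}$$

**Step 3. Choosing one defect for each core.** Call a placement of $C\in\mathcal F$ in $\Pi_C$ *admissible* if, with $\partial C$ held fixed, $\mathcal G\langle C\rangle$ is infinitesimally bearing rigid in $\Pi_C$. The present placement is admissible, so admissible placements form an open dense set.

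At any admissible placement, the equations on $\mathcal G\langle C\rangle$ say exactly two things, after defects are subtracted:

- The velocities on $\mathcal N[C]$ come from one infinitesimal similarity with skew-symmetric part $\Omega_C$.
- For each $z\in\partial C$, the matrix $\Omega_z-\Omega_C$ annihilates the directions of $\Pi_C$.

No other equation involves the positions or velocities of $C$. Hence changing admissible placements changes neither the nullity of $A(p)$ nor the space $\mathcal Y$.

Call a defect at a port of $C$ *normal* if its velocity field on $\Pi_C$ is normal to $\Pi_C$. Let $U_C\subseteq\mathcal Y$ be spanned by the classes of the normal defects at the ports of $C$.

We claim that $[R_z]\in U_C$ for each port $z$ of $C$. The third edge at $z$ leaves $\Pi_C$. So there is a skew-symmetric $W$ that annihilates this edge and induces the same bilinear form as $\operatorname{diag}(J,0)$ on the directions of $\Pi_C$. The rotation $W$ about $p_z$ is an attainable defect: set $\Omega_z=W$, as Lemma 5(iii) permits, and set all other unknowns to zero. Its difference from $R_z$ is normal, which proves the claim.

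By (10), $\dim\sum_{C\in\mathcal B}U_C\ge|\mathcal B|$ for every $\mathcal B\subseteq\mathcal F$. Rado's theorem [13] states that, under this condition, one can choose linearly independent representatives from any given spanning sets of the $U_C$.

We use the following spanning sets. Take an admissible placement of $C$, a port $z$ with neighbors $a,b\in C$, and a vector $\nu$ normal to $\Pi_C$. Take a normal defect $S$ at $z$ with
$$S(p_a)=S(p_b)=0,\qquad S(p_z)=\nu. \tag{11}$$
Such defects include the rotations fixing $\Pi_C$. The line through $p_a,p_b$ ranges over an open set of lines, so they span all normal defects at $z$.

Hence we can choose, for each $C\in\mathcal F$, a placement, a port $z_C$, and a defect $S_C$ satisfying (11) with some $\nu_C$, such that the classes $[S_C]$ are linearly independent. From now on, $p$ denotes the configuration with these placements.

**Step 4. Lifting the ports.** The matrix $\rho_C$ is invertible on the normal plane of $\Pi_C$, so we can choose $\mu_C$ with $\rho_C\mu_C=\nu_C$. Move each port $z_C$ to $p_{z_C}+s\mu_C$. The matrix of the system becomes $A_0+sA_1$, where $A_0=A(p)$.

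For small $s\ne0$, its nullity is at most the dimension of
$$\{k\in\operatorname{null}A_0:\ A_1k\in\operatorname{range}A_0\}, \tag{12}$$
because every limit of null vectors as $s\to0$ lies in this space.

Let $a,b$ be the neighbors of $z_C$ in $C$. The vector $A_1k_C$ equals $-\nu_C$ in the equations (2) indexed by $(a,z_C)$ and $(b,z_C)$, and is zero elsewhere. By (11), this is exactly the term introduced by the defect $S_C$. Since the classes $[S_C]$ are independent, no nonzero combination of the $k_C$ lies in (12).

Thus (12) has dimension at most $N-|\mathcal F|=11+n_2$. This proves (6). ∎

## Appendix B: Proof of Theorem 3

We may take $p$ generic. The graph $\mathcal G-i$ is connected for every $i$, since otherwise dilating one of its components about $p_i$ would be a nontrivial motion. In particular, every degree is at least two.

By the proof of Lemma 2, the angles at a vertex of degree $k$ have rank
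$$a(k)=\sum_{j=0}^{k-1}\min\{j,d-1\}.$$
Indeed, the $k$ directions have $(d-1)k$ degrees of freedom, and their rotations account for $\sum_{j<k}(d-1-j)_+$ of them.

Let $\varsigma(\mathcal G)=\sum_ia(k_i)-\operatorname{rank}R_{\mathcal G}$. This is the dimension of the space of linear relations among the row spaces of the individual vertices. Hence $\varsigma(\mathcal G)\ge\varsigma(\mathcal H)\ge0$ for every subgraph $\mathcal H$.

Put $r=d-3$, $\kappa_i=k_i-2$, and
$$L(\kappa)=\sum_{j=0}^{\kappa-1}(r-j)_+,\qquad L_0=L(r)=\tbinom{d-2}{2}.$$
The function $L$ is concave and subadditive, and
$$a(k)-d=(d-1)(k-3)-L(k-2).$$

Suppose the theorem fails, so that $2m-3n=d-8-\gamma$ for an integer $\gamma\ge0$. Summing the last identity over all vertices and using (1) gives
$$\sum_iL(\kappa_i)+\varsigma(\mathcal G)=3L_0-d-\gamma(d-1). \tag{13}$$
Let $X=\sum_i\kappa_i=n+d-8-\gamma$. Since $n\ge3d-6$, we have $X\ge4r-2-\gamma$. We distinguish two cases.

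*Case 1. At most one vertex has $\kappa_i\ge r$.* Connectedness of $\mathcal G-i$ gives $m-k_i\ge n-2$, that is, $\kappa_i\le X/2$. Therefore
$$\sum_i\min\{\kappa_i,r\}\ge\min\{X,\ X/2+r\}\ge3r-1-\gamma .$$
By concavity, $L(\kappa)\ge\frac{d-2}{2}\min\{\kappa,r\}$. So $\sum_iL(\kappa_i)\ge3L_0-(\gamma+1)(d-2)/2$, which contradicts (13).

*Case 2. Two vertices $u,u'$ have $\kappa_u,\kappa_{u'}\ge r$.* Define
$$X'=X-\kappa_u-\kappa_{u'},\qquad b'=(r+1-X')_+,\qquad b=(b'-\gamma)_+ .$$
Then $b\le b'\le d-2$, and subadditivity gives
$$\sum_iL(\kappa_i)\ge2L_0+L(X')=3L_0-\tbinom{b'}{2}. \tag{14}$$

We claim that $\varsigma(\mathcal G)\ge\binom b2-b$. This is trivial for $b\le3$. For $b\ge4$, the definitions give $b=k_u+k_{u'}-(n-2)$. We use the fact that the angles on $l$ vertices have rank at most $\binom l2-1$, since they depend only on ratios of distances.

If $u,u'$ are not adjacent, they have at least $b$ common neighbors. The resulting subgraph $K_{2,b}$ gives
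$$\varsigma(\mathcal G)\ge2\tbinom b2+b-\tbinom{b+2}{2}+1=\tbinom b2-b .$$
If they are adjacent, they have at least $b-2$ common neighbors. The resulting subgraph $K_{1,1,b-2}$ gives
$$\varsigma(\mathcal G)\ge2\tbinom{b-1}{2}+b-2-\tbinom b2+1=\tbinom b2-b+1 .$$
This proves the claim.

Finally, $\binom{b'}2-\binom b2\le\gamma(d-3)$. By (14) and the claim, the left side of (13) is at least
$$3L_0-(d-2)-\gamma(d-3),$$
which again contradicts (13). ∎
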